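# Observe Past the First Success: Tracking a Changing Ranking with Paid Pre-observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online ranking in which a player keeps a list of $K$ arms and scans it for an available one. She pays one unit per observed arm and one unit per adjacent swap. An adversary makes at most $r$ arms available in each round, and the benchmark is the best *sequence* of lists in hindsight. Known algorithms for this problem, online min-sum set cover, are shown the whole available set for free. We determine the randomized competitive ratio when the player learns only what she pays to observe. For every fixed $r$ it is
$$\Theta\big(\log K/\log^{(r)}K\big),$$
where $\log^{(r)}$ is the $r$-fold iterated logarithm. An efficient algorithm, OBP-MTF, attains this ratio, and the lower bound holds even if the player reorders for free. Observing past the first available arm is essential: without it, the ratio is $\Omega(K^{(r-2)/(r+1)}/r)$ for $r\ge3$. For comparison, we prove that the randomized ratio with full information is $\Theta(r^2)$ for large $K$, answering a question of Basiak, Bienkowski and Tatarczuk.

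## 1 Introduction

A ranking system should place something useful near the top of its list, follow changes in what is useful, and avoid needless reordering. Online min-sum set cover [2] models these three demands. In each round a set of at most $r$ out of $K$ arms is available. The player pays the position of the first available arm in her list, and she also pays for rearranging the list. Her *competitive ratio* compares her cost with that of the best sequence of lists in hindsight. Fotakis et al. [2] asked whether this ratio can be independent of $K$. Subsequent work showed that $O(r^2)$ is achievable [3, 4].

### 1.1 Paying for Feedback

These guarantees assume that the entire available set is revealed after each round. A scan of the list, however, reveals only the scanned prefix. An arm deep in the list could be available in every round without the player ever seeing it.

Zuo, Zhang and Joe-Wong [1] proposed a bandit model in which a player pays for each arm she **pre-observes**. Their policies sort the arms by an index and scan them in that order, and their analysis weights each position by the probability of reaching it. Their arms are independent and stationary, and their scans end at the first success.

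We use paid, ordered pre-observations to track a changing ranking. This raises the problem of ***deciding how far to look after a success***. A better arm may lie at any of about $\log K$ scales of depth, and searching one scale wastes effort on rounds in which that arm is deeper or absent. Moreover, ***the next available arm may itself hide a better one***, so the same decision returns up to $r-1$ times in a round.

### 1.2 Applications

The problem arises wherever inspection is sequential and changing the order is costly. A radio senses channels in a stored order while interference patterns drift. A stream processor applies filters until one rejects a record, and it can evaluate more filters to improve the order later. A recommender learns about an item only if the user is taken far enough down the page.

### 1.3 Our Contributions

Our main result **determines the competitive ratio with paid pre-observations for every fixed $r$**, up to a factor depending only on $r$. We design an algorithm, Observe-Before-Play Move-to-Front (OBP-MTF), and prove a matching lower bound. Under this feedback, the question of [2] therefore has a negative answer for every $r\ge2$. We know of no earlier treatment of this feedback with a dynamic benchmark.

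Second, we **prove a polynomial lower bound for players who stop at the first success**. Its exponent tends to that of the trivial upper bound $K$ as $r$ grows.

Third, we **close the gap for randomized algorithms with full information**, which was left open in [4].

| Feedback | Previous bounds | This paper (randomized, large $K$) |
|---|---|---|
| Paid pre-observations | at most $K$ | $\Theta_r(\log K/\log^{(r)}K)$ |
| Stop at first success | at most $K$ | $\Omega(K^{(r-2)/(r+1)}/r)$ for $r\ge3$ |
| Full information | between $\Omega(1)$ and $O(r^2)$ | $\Theta(r^2)$ |

Section 2 reviews earlier work. Sections 3–5 treat the three settings, and Section 6 describes what remains open. The longer proofs are in the Appendix.

## 2 Related Work

Min-sum set cover was first studied offline [5]. Its online version [2] generalizes list update [6], which is the case $r=1$. Against the dynamic benchmark, Bienkowski and Mucha [3] give a randomized $O(r^2)$-competitive algorithm, and Basiak et al. [4] give a deterministic one. These two papers are closest to ours. We borrow their ideas of promoting deep arms lazily and of using a potential that charges arms lying far behind their offline positions. Both need full information, as do the offline approximations in [7].

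Learning a *fixed* order without reordering costs is studied in [8, 9, 10], with priced or partial feedback in [9, 10]. Cascading bandits [11] and [1] assume stationary arms. Babu et al. [12] occasionally continue past the first success to collect statistics for ordering filters. Work on queried hints [13, 14] compares a probing learner with a single fixed arm. Our construction in Section 5 is in the style of the partition systems used for set cover hardness [15]. Information-theoretic lower bounds for randomized online set cover, which has a different cost, appear in [16, 17].

## 3 Pre-observation Setting

There are $K\ge2$ arms, and the initial list is $\boldsymbol o_0=(1,\dots,K)$. An oblivious adversary fixes nonempty sets $A_1,\dots,A_T\subseteq[K]$ of size at most $r$. The player knows $K$ and $r$. Round $t$ has three steps:

1. She chooses a list $\boldsymbol o_t$ and pays $d(\boldsymbol o_{t-1},\boldsymbol o_t)$, the number of inverted pairs. This is also the minimum number of adjacent swaps.
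2. She observes arms from the front, at one unit each, until she finds an arm of $A_t$. She plays this arm.
3. She may continue the scan at one unit per arm, and may stop adaptively.

She learns the availability of the observed arms only. Let $I(\boldsymbol o,A)$ be the first position of $\boldsymbol o$ that holds an arm of $A$. The benchmark is
$$\mathrm{OPT}=\min_{\boldsymbol o^*_1,\dots,\boldsymbol o^*_T}\sum_{t=1}^T\Big\{d(\boldsymbol o^*_{t-1},\boldsymbol o^*_t)+I(\boldsymbol o^*_t,A_t)\Big\},\qquad \boldsymbol o^*_0=\boldsymbol o_0 .$$
A player is *$R$-competitive* if her expected cost is always at most $R\cdot\mathrm{OPT}+\xi$, where $\xi$ does not depend on $T$ or on the sets. In [2, 3, 4] the first round must be served from $\boldsymbol o_0$, which changes OPT by at most $K$.

We first show that randomization is needed.

**Lemma 3.1.** *For $r\ge2$, every deterministic player has ratio at least $\lfloor\sqrt K\rfloor/3$.*

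*Proof.* Let $k=\lfloor\sqrt K\rfloor$. In each round, make available only the arm of $[k]$ that comes last in the player's list. She makes $X\ge kT$ observations, and some arm $z$ is observed in at most $X/K$ rounds. Add $z$ to the available set of every other round. This leaves her run unchanged. Moving $z$ to the front once gives
$$\mathrm{OPT}\le K+T+(k+1)X/K\le K+3X/k .$$
Now let $T\to\infty$. ∎

OBP-MTF keeps $r$ auxiliary lists, and $\pi_s(e)$ denotes the position of arm $e$ in list $s$. List $s$ learns from the $s$-th available arm found in a round. The lists are interleaved like the players' lists in the greedy-sorted policy of [1]. Thus arm $e$ has **index**
$$h(e)=\min_{s\in[r]}\{\,r(\pi_s(e)-1)+s\,\}.$$
Indices are distinct and at most $\bar K:=rK$.

Define $\lambda_0(x)=x$ and $\lambda_s(x)=\max\{1,\ln\lambda_{s-1}(x)\}$, so that $\lambda_r(x)=\ln^{(r)}x$ whenever $\lambda_r(x)>1$. Set $\rho=4\ln\bar K/\lambda_r(\bar K)$. If $\lambda_r(\bar K)>1$, let
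$$c_r=1,\qquad \gamma_s=c_s^2/\rho,\qquad c_{s-1}=c_s\bar K^{\gamma_s}\qquad(s=r,\dots,2).\tag{1}$$
Otherwise let every $c_s=1$ and every $\gamma_s=0$. Appendix A verifies that $\gamma_s\le1$.

> **Algorithm 1: Observe-Before-Play Move-to-Front (OBP-MTF)**
>
> Initialize all $r$ auxiliary lists to $\boldsymbol o_0$. In each round:
>
> 1. Compute $h$, and let $\boldsymbol o_t$ list the arms by increasing index.
> 2. *Stage 1.* Scan to the first available arm $e_1$ and play it.
> 3. *Stages $s=2,\dots,r$.* Put $p=h(e_{s-1})$. Draw $X\in\{p,\dots,\bar K\}$ with
> $$\Pr(X\ge x)=\bar K^{-2\gamma_s}(p/x)^{1-\gamma_s}\qquad(p<x\le\bar K).$$
> Resume the scan over arms of index at most $X$. On finding an available arm, call it $e_s$ and end the stage. If none is found, end the scan.
> 4. Move each found arm $e_s$ to the front of list $s$ with probability $h(e_s)/(r\pi_s(e_s))$, using the values from step 1.

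The next lemma shows that one quantity controls both the cost of a round and the progress of each available arm.

**Lemma 3.2.** *Condition on the lists at the start of a round. Let $e_1,\dots,e_a$ be the available arms in order of index, and let $m_s$ be the probability that $e_s$ is moved to the front of list $s$. There is a number $w>0$ such that:*

1. *the round's observations and the resulting reordering have expected cost at most $3r\rho w$;*
2. *$c_sw\le r\,\pi_s(e_s)\,m_s\le c_s^2w$ for every $s\le a$.*

**Theorem 3.3.** *For all $K$ and $r$, the expected cost of OBP-MTF is at most*
$$48\,r^4\,\frac{\ln(rK)}{\lambda_r(rK)}\cdot\mathrm{OPT}.$$

The algorithm uses $O(rK)$ arithmetic operations per round. With $\gamma_s=0$, it spends equally on every scale of depth and loses a factor $\log K$. A positive $\gamma_s$ concentrates the cost of a stage near the scale where the stage ends. This makes an unsuccessful stage relatively expensive, and the preceding stage must absorb that expense. Doing so takes one exponentiation per stage in (1), which produces the iterated logarithm.

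This dependence on $K$ is optimal.

**Theorem 3.4.** *For every $r\ge2$ there is $\kappa_r>0$ such that, for all sufficiently large $K$, every randomized player has ratio at least $\kappa_r\ln K/\ln^{(r)}K$. This holds even if she pays nothing for reordering and chooses the order of her observations adaptively within each round.*

The optimal ratio is thus of order $\log K/\log\log K$ for $r=2$, of order $\log K/\log\log\log K$ for $r=3$, and so on.

The proof adds one available arm at a time. It repeats a hard instance many times and covers most copies with long-lived hidden arms, drawn from $J$ scales of depth. A player who leaves many of these arms undiscovered pays for many hard copies. If she leaves few, then at most scales the undiscovered arms explain only a small share of the copies she searches, and most of her searches fail.

## 4 Cascade Setting

We now remove step 3 of the protocol, so every scan ends at the first available arm. The player can explore only by rearranging her list.

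**Theorem 4.1.** *For $r\ge3$ and $K\ge16$, every randomized player in the cascade setting has ratio at least $K^{(r-2)/(r+1)}/(4096\,r)$.*

The hard instance makes one arm available throughout a phase and adds $r-1$ random decoys in each round. If that arm starts near the end of the list, a decoy almost always precedes it, and clearing the end of the list is expensive. Already for $r=3$ the ratio is $\Omega(K^{1/4})$, whereas paid pre-observations make it sublogarithmic.

## 5 Full-information Setting

Finally, suppose $A_t$ is revealed for free after round $t$. A deterministic $O(r^2)$-competitive algorithm exists for every $K$ [4, Theorem 13]. The final section of [4] points out that the best randomized lower bound is a constant.

**Theorem 5.1.** *Let $r\ge2$, $b=\lceil8\ln r\rceil$ and $K\ge r^2b^{r^2+r}$. Every randomized player with full information has ratio at least $r^2/216$.*

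The instance forces the player to use $\Omega(r)$ times as many distinct arms as the benchmark. The cost of cycling through a set of arms is quadratic in its size, so this factor is squared. None of our lower bounds restricts the player's running time.

## 6 Discussion and Conclusion

For fixed $r\ge3$, the three kinds of feedback give three different growth rates in $K$. The ratio is constant with full information, of order $\log K/\log^{(r)}K$ with paid pre-observations, and polynomial when scans end at the first success. The iterated logarithm matters only for very large $K$. At realistic sizes, the useful part of the algorithm is its rule of continuing each scan to a heavy-tailed random depth.

Several questions remain. Theorems 3.3 and 3.4 match in $K$ but not in $r$, and we do not know whether a polylogarithmic ratio is possible with paid pre-observations for unrestricted $r$. In the cascade setting, the exact exponent is open, as is the case $r=2$. One could also let several players scan at once and collide, as in [1].

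# Appendix

Each lower bound below constructs a finite random input and repeats it independently. Suppose every deterministic player pays at least $RW$ per repetition in expectation, while an offline schedule pays at most $W$ in expectation. Many repetitions make $\xi$ negligible, so every randomized player has ratio at least $R$.

## A Proof of Lemma 3.2

We first check that $1\le c_s^2\le\rho$, which also gives $\gamma_s\le1$. This is immediate if $\lambda_r(\bar K)=1$. Otherwise, put $y_s=\lambda_r(\bar K)c_s^2$. Then $\bar K^{\gamma_s}=e^{y_s/4}$, so
$$y_{s-1}=y_se^{y_s/2}\le e^{y_s}.$$
Since $y_r=\ln^{(r)}\bar K$, we get $y_1\le\ln\bar K$. Hence $1\le c_s^2\le c_1^2\le\rho$.

At most $b=\min\{a+1,r\}$ stages occur. Let $p_s=h(e_s)$ for $s\le a$, and let $p_{a+1}=\bar K$ if $a<r$. Define
$$v_1=p_1,\qquad v_s=v_{s-1}\,\bar K^{-2\gamma_s}(p_s/p_{s-1})^{\gamma_s}\quad(2\le s\le b).$$
By induction, the scan reaches $e_s$ with probability $v_s/p_s$. Therefore $r\pi_s(e_s)m_s=v_s$ for $s\le a$.

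We have $1\le p_s/p_{s-1}\le\bar K$ and $\bar K^{\gamma_s}=c_{s-1}/c_s$. It follows that $v_s/c_s^2$ is nondecreasing in $s$ and $v_s/c_s$ is nonincreasing in $s$. With $w=v_b/c_b^2$, we obtain
$$v_s/c_s^2\le w\le v_b/c_b\le v_s/c_s\qquad(s\le b).$$
This proves part 2. It also gives $v_s\le\rho w$.

*Observation cost.* Stage 1 costs at most $p_1=v_1\le\rho w$. Each index belongs to at most one arm, so the expected cost of stage $s\ge2$ is at most
$$\frac{v_{s-1}}{p_{s-1}}\sum_{x=p_{s-1}+1}^{p_s}\bar K^{-2\gamma_s}\Big(\frac{p_{s-1}}x\Big)^{1-\gamma_s}.$$
If $\gamma_s>0$, the inequality $\sum_{x\le p}x^{\gamma-1}\le p^\gamma/\gamma$ bounds this by $v_s/\gamma_s=\rho v_s/c_s^2\le\rho w$. If $\gamma_s=0$, it is at most $w\ln\bar K\le\rho w$.

*Reordering cost.* Suppose an arm moves from position $i$ to the front of one auxiliary list. Its index was at most $ri$, so it passes fewer than $ri$ arms in the merged list. At most $i-1$ other arms change index, and each of these indices increases by at most $r$. Each such arm is passed by fewer than $r$ arms besides the moved one. The move therefore costs at most $2ri$, and the expected cost for list $s$ is at most $2v_s\le2\rho w$.

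Summing over at most $r$ stages and $r$ lists proves part 1. ∎

## B Proof of Theorem 3.3

Let $\pi^*(e)$ be the current position of $e$ in an optimal offline schedule. Define
$$\Phi=\sum_{s=1}^r\frac1{c_s}\sum_{e=1}^K\big(\pi_s(e)-2rc_s\pi^*(e)\big)_+ .$$
Initially $\Phi=0$, and always $\Phi\ge0$.

In each round, let the offline schedule reorder first. A swap moves one arm forward by one position, so it increases $\Phi$ by at most $2r^2$.

Now consider the player's update. Suppose $e_s$ moves from position $i=\pi_s(e_s)$ to the front of list $s$. Its term in that list becomes zero. The term of any other arm $f$ increases by at most $1/c_s$, and only if $2rc_s\pi^*(f)<i$. There are at most $i/(2rc_s)$ such arms. By Lemma 3.2, these increases have total expectation at most
$$\sum_{s\le a}\frac{m_s\pi_s(e_s)}{2rc_s^2}\le\frac w{2r}.$$

The offline schedule plays some available arm $z=e_s$. The expected decrease of its term in list $s$ is at least
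$$m_s\Big(\frac{\pi_s(z)}{c_s}-2r\pi^*(z)\Big)\ge\frac wr-2r\pi^*(z).$$

Write $w_t$ for the value of $w$ in round $t$, and $\mathrm{OPT}_t$ for the offline cost of that round. Conditionally on the past,
$$\mathbb E[\Delta\Phi]\le2r^2\,\mathrm{OPT}_t-\frac{w_t}{2r}.$$
Summing gives $\mathbb E\sum_tw_t\le4r^3\,\mathrm{OPT}$. By Lemma 3.2, the expected cost is at most $12r^4\rho\,\mathrm{OPT}$. ∎

## C Proof of Theorem 3.4

A *prober* queries arms adaptively at unit cost and has no list. In each round it queries every arm at most once, and it must query some available arm. Every player induces a prober of no greater cost.

An *$(s,k,L,W,R)$-instance* is a random sequence of $L$ nonempty subsets of $[k]$, each of size at most $s$, with two properties:

- Some offline schedule starts at the list $(1,\dots,k)$, restores it after the last round, and has expected cost at most $W$.
- Every prober makes at least $RW$ queries in expectation.

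A uniformly random singleton is a $(1,k,1,k,1/2)$-instance. Concatenating independent copies multiplies $L$ and $W$ by the number of copies and preserves $R$.

**Lemma C.1.** *Let $J$ be an integer, let $m=20J$, and suppose that $3\le x\le2J$ and $J\ge300\ln x$. Suppose an $(s,k,L,W,J/x)$-instance exists with*
$$v:=\frac W{m+1}\ge\max\{L,\;2(k+Jm)\}.$$
*Then an $(s+1,k',L',W',J/(C\ln x))$-instance exists, where $C=153600$ and*
$$k'\le2^{J+1}kW,\qquad W'\le168\,mk',\qquad W'/L'\ge v/L .$$

*Proof.* **Construction.** Call the given instance the *inner* instance. After the arms $[k]$, append consecutive blocks $B_1,\dots,B_J$ of sizes $D_j=2^{j-1}\lceil kW\rceil$. Note that $D_1\ge\max\{kL,\,v,\,k+Jm\}$.

Each block has $m$ *slots*. Each slot holds a *token* that carries an arm of that block. The initial tokens carry the first arm of their block. There are also $J$ *blank* slots, which makes $S=J(m+1)$ slots in all.

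The new instance has $H=\lceil20mD_J/v\rceil$ epochs. Each epoch uses fresh randomness and has two steps:

1. Draw a uniform slot and present an independent copy of the inner instance. If the slot is not blank, add its token's arm to every set of this copy.
2. Select at most one block, choosing $B_j$ with probability $v/(JD_j)$. In a uniform slot of that block, replace the token with a newborn token that carries a uniform arm of $B_j$.

The probabilities in step 2 sum to at most $2v/(JD_1)\le1$. Define the *value* of a token of block $j$ to be $D_j$. The newborn tokens then have expected total value $vH$.

**Offline cost.** Between epochs, list the arms $[k]$ first, then the arms carried by tokens, then the rest, with each group in increasing order. In such a list, an arm of $B_j$ has position at most
$$k+Jm+D_1+\dots+D_j\le2D_j .$$
A birth in block $j$ therefore costs at most $4D_j$, so births cost at most $4v$ per epoch in expectation.

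In a blank epoch, use the inner schedule. This contributes at most $W/(m+1)=v$ per epoch in expectation. In any other epoch, move the added arm to the front and return it afterwards, for at most $2(k+Jm)+L\le2v$. Setting up the list and finally restoring it cost at most $8mD_J\le vH$.

We may therefore take $W'=8vH$ and $L'=HL$. The stated bounds on $k'$, $W'$ and $W'/L'$ follow.

Put $\omega=J/(30\ln x)$, so that $10\le\omega\le J/2$. It remains to show that every deterministic prober makes at least
$$\frac{\omega vH}{640}=\frac{J}{C\ln x}\,W'\tag{2}$$
queries in expectation.

**Hidden tokens.** The *reference run* of an epoch is what the prober would do on that epoch's inner copy if no arm were added. Let $Q$ be the set of block arms queried in this run. The real run follows the reference run until the added arm is queried.

A newborn token of block $j$ is *hidden* and has candidate set $U=B_j$. Initial tokens are not hidden. When the slot of a hidden token is drawn, the token is *hit* if its arm lies in $Q$. Otherwise $U$ is replaced by $U\setminus Q$, and the token is *exhausted* if now $|U|<D_j/2$. A token stops being hidden when it is hit, exhausted or replaced.

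Let the *history* consist of all past slot draws, birth times and slots, inner copies and observations, together with the arms of all tokens that are not hidden. Given the history, the arms of the hidden tokens are independent and uniform on their candidate sets. This follows by induction. Indeed, $Q$ is determined by the history and the new inner copy, and if the drawn token stays hidden, the epoch reveals only that its arm is outside $Q$.

Let $n_j$ be the current number of hidden tokens in block $j$. Define
$$N(y)=J+\sum_{j:\,D_j\ge y}n_j,\qquad N_j=N(D_j),\qquad N_{J+1}=J .$$
Let $g$ be the average over epochs of $\mathbb E[N_1]/J$, evaluated at the start of each epoch.

**Case 1: $g>x$.** Given the history, the reference run acts as a prober for the inner copy. It therefore makes at least $JW/x$ queries to $[k]$ in expectation, and never more than $kL$.

Independently of the inner copy, the drawn slot is blank or holds a hidden token with probability $N_1/S$. In that event the real run equals the reference run unless there is a hit. The expected number of hits is at most the expected number of births, which is at most $2vH/(JD_1)$. The expected number of queries is thus at least
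$$H\,\frac{gJ}{S}\cdot\frac{JW}{x}-kL\,\frac{2vH}{JD_1}\ge(J-1)vH .$$
This exceeds (2).

**Case 2: $g\le x$.** Call block $j$ *crowded* when $n_j\ge1+N_{j+1}/\omega$, and *sparse* otherwise. Since $N_{j+1}\ge J\ge2\omega$, a sparse block satisfies
$$n_j\le2N_j/\omega.\tag{3}$$

We first show that tokens hit in sparse blocks have expected total value at least $vH/10$. To do so, we bound the value of newborn tokens with each other possible fate.

*(a) Exhausted.* For a newborn token, consider the quantity that equals $D_j/|U|$ until the token is hit, and zero afterwards. When its slot is drawn, the token avoids a hit with probability $|U\setminus Q|/|U|$. The quantity is therefore a nonnegative supermartingale starting at $1$. It exceeds $2$ at exhaustion, so exhaustion has probability at most $1/2$. The expected value exhausted is at most $vH/2$.

*(b) Replaced while hidden.* In one epoch this has conditional expected value
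$$\sum_j\frac v{JD_j}\cdot\frac{n_j}m\cdot D_j\le\frac{vN_1}{Jm}.$$
Step 1 cannot increase $N_1$. The expected total is therefore at most $vHg/m\le vH/10$.

*(c) Still hidden at the end.* This value is at most $2mD_J\le vH/10$.

*(d) Hit in a crowded block.* Consider
$$\Psi=\sum_{j=1}^JD_j\big(n_j-N_{j+1}/\omega\big)_+ ,$$
which is nonnegative and starts at zero. Treat a replacement as a removal followed by a birth.

When a token of block $j$ stops being hidden, term $j$ does not increase. It decreases by $D_j$ if the block was crowded. Later terms are unchanged, and earlier terms increase by at most $\sum_{i<j}D_i/\omega\le D_j/\omega$. These increases have expected total at most $vH/\omega\le vH/10$.

A birth in block $j$ can increase only term $j$, and by at most $D_j$. An increase requires $n_j+1>N_{j+1}/\omega$ at the start of step 2. This implies $n_j>N_{j+1}/(2\omega)$, and hence
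$$N_j>\Big(1+\frac1{2\omega}\Big)N_{j+1}.$$
Since $\ln(1+\frac1{2\omega})\ge\frac1{3\omega}$, at most $3\omega\ln(N_1/J)$ blocks satisfy this at any time. Each block receives expected newborn value $v/J$ per epoch, independently of the state. By Jensen's inequality, births increase $\Psi$ by an expected total of at most
$$vH\cdot\frac{3\omega\ln g}{J}\le\frac{vH}{10}.$$
Total decreases cannot exceed total increases, so fate (d) has expected value at most $vH/5$.

Fates (a)–(d) account for at most $9vH/10$ of the expected newborn value $vH$. Hits in sparse blocks therefore have expected value at least $vH/10$.

We now bound the cost of these hits. Fix an epoch, and condition on the history and the inner copy. Let $q_j=|Q\cap B_j|$. If a hidden token of block $j$ is drawn, it is hit with probability at most $2q_j/D_j$. By (3), the expected value hit in sparse blocks is at most
$$\frac4{S\omega}\sum_jq_jN_j\;\le\;\frac4{S\omega}\sum_{i=1}^{|Q|}N(i/2)\;\le\;\frac{32}{S\omega}\sum_{i=1}^{|Q|}N\big(4(i-1)\big).\tag{4}$$
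For the first inequality, if the $i$-th smallest arm of $Q$ lies in $B_j$, then $i\le D_1+\dots+D_j<2D_j$. For the second, group the summands in eights. Both steps use that $N$ is nonincreasing.

Next, order $Q$ by the time of each arm's first query in the reference run. The $i$-th of these queries is really made if the slot is blank. It is also made if the added arm is not among the first $i-1$ arms. For a hidden token with $D_j\ge4(i-1)$, this has probability at least $1/2$, because $|U|\ge D_j/2$. The expected number of real queries is therefore at least
$$\frac1{2S}\sum_{i=1}^{|Q|}N\big(4(i-1)\big).$$
By (4), this is at least $\omega/64$ times the expected value hit in sparse blocks. Summing over epochs gives (2). ∎

We now prove the theorem. Fix $r$, let $J$ be large, and put $m=20J$. Define
$$x_1=2J,\qquad x_{s+1}=C\ln x_s .$$
For large $J$, every $x_s$ with $s\le r$ lies in $[3,2J]$ and satisfies $J\ge300\ln x_s$. Also $x_r=(C+o(1))\ln^{(r-1)}J$.

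Start from the singleton instance with $k=(m+1)^r$, whose ratio is $J/x_1$. Apply Lemma C.1 a total of $r-1$ times. Its remaining hypotheses hold for the following reasons:

- The quotient $W/L$ starts at $(m+1)^r$ and falls by a factor of at most $m+1$ per application. Hence $v\ge L$ each time.
- Before each application, we concatenate $2(m+1)(k+Jm)$ copies of the current instance. This ensures $v\ge2(k+Jm)$.

Concatenation and Lemma C.1 both keep $\ln k$ and $\ln W$ within $O_r(J)$. The final instance therefore has at most $e^{a_rJ}$ arms, for some $a_r$ depending only on $r$. Its sets have size at most $r$, and its ratio is $J/x_r$.

Take $J=\lfloor(\ln K)/a_r\rfloor$. Any additional arms are never available and stay at the end of the offline list. Then $J/x_r=\Omega_r(\ln K/\ln^{(r)}K)$. ∎

## D Proof of Theorem 4.1

Let $\ell=\lfloor K^{r/(r+1)}/2\rfloor$ and $n=\lfloor K^{(r-1)/(r+1)}/4\rfloor$. Both are at least one, so rounding loses at most a factor of two in each.

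A phase draws a uniform arm $z$ and lasts $n$ rounds. In each round, the available arms are $z$ and $r-1$ independent uniform *decoys*. Moving $z$ to the front serves the phase for at most $K+n\le2K$.

Fix a deterministic player and her state at the start of the phase. Consider her reference run on the decoys alone, which is independent of $z$. Two events each have probability at least $3/4$:

- *In every round, some decoy lies outside the last $2\ell$ positions.* This fails with probability at most $n(2\ell/K)^{r-1}\le1/4$.
- *At least half of the rounds cost more than $K/(8r)$ in observations.* Each round fails to do so with probability at most $1/8$, and Markov's inequality applies.

Condition on a reference run in which both events hold. Let $\tau$ be the first round whose reordering takes the phase's swap count above $\ell^2/2$. Put $\tau=n+1$ if there is no such round.

An arm that starts in the last $\ell$ positions needs more than $\ell$ forward swaps to leave the last $2\ell$. Each swap moves only one arm forward. Hence at least $\ell/2$ arms stay in the last $2\ell$ positions in all rounds before $\tau$.

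With probability at least $\ell/(2K)$, the arm $z$ is one of them. A decoy then precedes $z$ in every round before $\tau$. The real run thus agrees with the reference run through the reordering in round $\tau$, or through the whole phase if $\tau=n+1$. The expected cost of the phase is at least
$$\frac12\cdot\frac\ell{2K}\cdot\min\Big\{\frac{\ell^2}2,\ \frac{nK}{16r}\Big\}\ge\frac{K^{(2r-1)/(r+1)}}{2048\,r}.$$
Dividing by $2K$ proves the theorem. ∎

## E Proof of Theorem 5.1

**Gadgets.** Let $V=[b]^{r^2}$ and $k=|V|$. A gadget has the $rk$ arms $V\times\mathbb Z_r$. Draw independent uniform secrets $\sigma_{j,i}\in\mathbb Z_r$ for $j\in[r^2]$ and $i\in[b]$. The $k$ *planted* arms are $(a,\sum_j\sigma_{j,a_j})$ for $a\in V$.

A *line in direction $j$* consists of points $a^1,\dots,a^b\in V$ that agree outside coordinate $j$ and have $a^i_j=i$. For every such line and every map $f:\mathbb Z_r\to[b]$, *batch $j$* contains one round with available set
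$$\big\{(a^{f(u)},\;u+\sigma_{j,f(u)}):u\in\mathbb Z_r\big\}.$$
This set contains a planted arm, obtained by taking $u=\sum_{j'\ne j}\sigma_{j',a^1_{j'}}$. A batch has at most $kb^r$ rounds and depends only on $\sigma_{j,1},\dots,\sigma_{j,b}$.

On each line, the arms played in batch $j$ must include all $b$ arms $(a^i,u+\sigma_{j,i})$ for some $u$. Otherwise, choosing $f(u)$ to be a missing $i$ for each $u$ would give a round in which no available arm was played.

Fix a set $P$ of at most $rk/4$ gadget arms, independent of the secrets of batch $j$. Suppose $P$ contains a fraction $\beta$ of the $br$ arms over some line. For each $u$, the count
$$Z_u=\#\{i:(a^i,u+\sigma_{j,i})\in P\}$$
is a sum of $b$ independent indicators and has mean $b\beta$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_uZ_u\le b\beta+\sqrt{(b\ln r)/2}\le b(\beta+1/4).$$
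The player therefore plays at least $b(3/4-\beta)$ arms outside $P$ over this line, in expectation. Summing over the $k/b$ lines gives at least $k/2$ such arms.

A *visit* presents the gadget's next $r$ batches. Let $Y$ be the number of distinct arms played in a visit, and let $\phi=\Pr(Y\le rk/4)$. Apply the preceding bound before each batch, with $P$ the set of arms played so far in the visit. This gives $\mathbb EY\ge\phi rk/2$. Also $\mathbb EY\ge(1-\phi)rk/4$. Together these imply $\mathbb EY\ge rk/6$.

**Phases.** Place $G=rb^r$ disjoint gadgets on the first $Grk\le K$ arms. A *sweep* visits every gadget once. A *phase* draws fresh secrets and makes $r$ sweeps, so it uses each batch once.

Suppose the player plays $M$ distinct arms in a sweep. An arm's position at the start of the sweep is at most its position when first played, plus the number of swaps that moved it forward in between. The starting positions of these arms sum to at least $M^2/2$, so the sweep costs at least $M^2/2$. Since $\mathbb EM\ge Grk/6$, Jensen's inequality shows that a phase costs at least $r^3G^2k^2/72$ in expectation.

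The offline schedule starts each phase by moving all $Gk$ planted arms to the front, for at most $rG^2k^2$. Before each visit it moves that gadget's $k$ planted arms to the front, for at most $Gk^2$. The visit then costs at most $k\cdot rkb^r=Gk^2$ in observations. A phase has $rG$ visits, so its total cost is at most $3rG^2k^2$. The ratio is at least $r^2/216$. ∎
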